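# Strong Duality for Quadratic Bottleneck Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The weak duality theorem of Punnen and Zhang for the quadratic bottleneck problem (QBP) uses two members of the blocker and has a duality gap. We close the gap for every clutter by an alternating max–min formula over the same blocker. For each cost function we determine the least number of rounds that makes the formula exact for all clutters. For matroid bases, δ + 2 rounds suffice, where δ is the largest distance between two bases, and this is sharp. For spanning trees in a minor-closed class of connected multigraphs, the worst-case number of rounds on n nodes is bounded, Θ(log n) or Θ(n), and excluded minors determine which case occurs. On such a class, QBP is polynomially solvable if the class contains only finitely many trees with tripled edges, and NP-hard otherwise.

**Keywords:** bottleneck problems; blocking clutters; strong duality; matroids; spanning trees

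## 1. INTRODUCTION

Consider a ground set $E$ with $m$ elements and a nonempty clutter $\mathfrak F$ of nonempty subsets of $E$, the feasible solutions. Its blocker $\mathfrak B$ consists of the minimal sets that meet every feasible solution. Thus a set $J$ contains no feasible solution exactly when $E\setminus J$ contains a member of $\mathfrak B$. For the linear bottleneck problem (LBP), Edmonds and Fulkerson [8] proved that every $c:E\to\mathbb R$ satisfies

$$\min_{T\in\mathfrak F}\max_{x\in T}c(x)=\max_{R\in\mathfrak B}\min_{x\in R}c(x).\tag{1}$$

Write $P[S]$ for the set of two-element subsets of $S$, and let $f$ be a nonnegative cost function on $P[E]$. Let $g(S)$ be the largest cost in $P[S]$, with $g(S)=0$ if $|S|\le1$. The quadratic bottleneck problem (QBP) asks for

$$z^*=\min_{T\in\mathfrak F}g(T).$$

QBP is an LBP on the ground set $P[E]$. As recounted in [17], Burkard [4] raised the question of describing the blocker of this larger problem in terms of the original clutter and blocker. Punnen and Zhang [17, Theorem 1] proposed the weak dual

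$$\max_{R,S\in\mathfrak B,\ R\ne S}\ \min\{f(\{x,y\}):x\in R,\ y\in S,\ x\ne y\},\tag{2}$$

and showed that it can be smaller than $z^*$ for spanning trees on four nodes. We know of no later strengthening of their theorem.

More is known about complexity, particularly for the quadratic bottleneck spanning tree problem (QBST), whose feasibility version asks for a spanning tree avoiding given conflict pairs [7]. QBST is NP-hard on bipartite graphs [17], and on fan-stars, fans, wheels and ladders [6]. The feasibility version is polynomially solvable on cactus graphs [18]. Fomin et al. [9] studied its matroid generalization, parameterized by the solution size.

In this article we replace (2) by the *alternating dual with $k$ rounds*,

$$D_k=\max_{R_1\in\mathfrak B}\min_{x_1\in R_1}\ \cdots\ \max_{R_k\in\mathfrak B}\min_{x_k\in R_k}\ g(\{x_1,\dots,x_k\}).\tag{3}$$

The main issue is how many rounds are needed for $D_k=z^*$. Section 2 answers this exactly when the cost function is fixed and the clutter is arbitrary. Section 3 fixes a matroid and lets the costs vary. Section 4 gives a polynomially solvable case that extends the cactus case. Section 5 classifies minor-closed classes of multigraphs, both by the number of rounds and by the complexity of QBST. Section 6 returns to Burkard's question.

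For a node set $I$ in a graph, $N(I)$ is the set of nodes with a neighbor in $I$, and $N[I]=I\cup N(I)$. A node set is *stable* if it contains no edge. We write $I+x$ for $I\cup\{x\}$. Logarithms have base 2, and matroid terminology follows [16].

## 2. STRONG DUALITY AND THE NESTED BOTTLENECK ALGORITHM

For $t>0$, let $G_t$ be the graph on $E$ whose edges are the pairs of cost at least $t$. Call a graph on $E$ *blocking* if no feasible solution is stable in it. Then $z^*\ge t$ if and only if $G_t$ is blocking.

Formula (3) describes a game. In each round the *dual player* names a set $R\in\mathfrak B$, and the *primal player* picks an element of $R$, possibly one picked before. The dual player wins on a graph $G$ once the picks contain an edge of $G$. Thus $D_k\ge t$ if and only if the dual player can force a win on $G_t$ within $k$ rounds.

Define the *depth* of a graph by $d(G)=0$ if $G$ has no edges, and otherwise by

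$$d(G)=1+\max_{xy\in E(G)}\min\{d(G-N[x]),\ d(G-N[y])\}.\tag{4}$$

Put $d(f)=\max_{t>0}d(G_t)$. This definition and the strategy below are modeled on Littlestone's mistake trees and optimal learning algorithm [13].

**THEOREM 1:** For every clutter and cost function, $D_0\le D_1\le\dots\le z^*$, and

$$D_k=z^*\qquad\text{for all }k\ge d(f)+1.$$

Conversely, for every $f$ that is not identically zero, there is a clutter on $E$ with $D_{d(f)}<z^*$.

**PROOF:** The sequence is nondecreasing because $g$ is monotone. The primal player can always pick from a fixed optimal solution, so $D_k\le z^*$.

Suppose $z^*>0$, and let $G=G_{z^*}$. We show that if the current set $I$ of picks is stable, and $G'=G-N[I]$, then the dual player wins within $d(G')+1$ further rounds. Let

$$J=\{x\in V(G'):d(G'-N[x])\ge d(G')\}.$$

An edge inside $J$ would give $d(G')\ge1+d(G')$ by (4). Hence $I\cup J$ is stable and contains no feasible solution. The dual player names a member of $\mathfrak B$ disjoint from $I\cup J$. The reply $x$ either lies in $N(I)$, which ends the game, or satisfies $d(G-N[I+x])<d(G')$. The second outcome is impossible when $d(G')=0$, so the claim follows by induction. Taking $I=\emptyset$ gives $D_{d(G)+1}=z^*$.

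For the converse, choose $t$ with $d(G_t)=d(f)\ge1$, and let $\mathfrak F$ be the edge set of $G=G_t$. Then $z^*\ge t$, and each $R\in\mathfrak B$ meets every edge of $G$. While $G-N[I]$ has positive depth, the primal player takes an edge attaining the maximum in (4) for this graph, and picks an end of it that lies in $R$. The picks remain stable and the depth falls by at most one. Hence $D_{d(f)}<t$. □

We next estimate the depth.

**THEOREM 2:** Let $G$ have $m$ nodes, and let its largest induced matching have $\nu\ge1$ edges. Then

$$\nu\le d(G)\le\min\Big\{\frac m2,\ 2\nu\log\frac{\mathrm em}{2\nu}\Big\}.$$

For each $\nu$ there are arbitrarily large such graphs with $d(G)\ge\nu\log\big(1+\frac m{2\nu}\big)$.

**PROOF:** Induction on (4) shows that depth does not increase on passing to an induced subgraph, and that the depth of a disjoint union is at least the sum of the depths. Thus $d(G)\ge\nu$. Each step of (4) removes at least two nodes, so $d(G)\le m/2$.

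Let $\mu(G)$ count the maximal stable sets. For every edge $xy$ we have $\mu(G)\ge\mu(G-N[x])+\mu(G-N[y])$, and hence $\mu(G)\ge2^{d(G)}$. Alekseev [1] proved that $\mu(G)$ is at most the number of induced matchings, including the empty one. An induced matching is determined by its nodes, so

$$2^{d(G)}\le\sum_{i\le2\nu}\binom mi\le\Big(\frac{\mathrm em}{2\nu}\Big)^{2\nu}.$$

For the examples, take nodes $a_i,b_i$ for $1\le i<2^j$, and join $a_i$ to $b_l$ when $i\le l$. This graph has no induced matching with two edges. Using the middle edge $a_cb_c$, $c=2^{j-1}$, in (4) shows inductively that its depth is at least $j$. Take $\nu$ disjoint copies. □

In particular, $\lfloor m/2\rfloor+1$ rounds always suffice, and a matching shows that this is sharp. Alternation matters here. If $\mathfrak F$ is the edge set of $G$, then $\mathfrak B$ consists of the complements of the maximal stable sets. A list that omits $E\setminus J$ has the stable transversal $J$. A dual that names its sets simultaneously therefore needs all $\mu(G)$ of them, which is $2^{m/2}$ for a perfect matching.

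By (1), each max–min pair in (3) is an LBP. Consequently the following algorithm, called with $I=\emptyset$, computes $D_k$ by solving $1+m+\dots+m^{k-1}$ LBPs, without listing $\mathfrak B$.

**Algorithm 1** Nested Bottleneck$(I,k)$

1. **if** $k=0$ **then return** $g(I)$.
2. For each $x\in E$, let $c(x)$ be the value of Nested Bottleneck$(I+x,k-1)$.
3. **return** $\min_{T\in\mathfrak F}\max_{x\in T}c(x)$.

We now compare $D_2$ with (2). As printed in [17], the bound (2) needs a restriction. Take $\mathfrak F=\{\{1,2\},\{3,4\}\}$, with cost 0 on $\{1,2\}$ and cost 1 elsewhere. Then $R=\{1,3\}$ and $S=\{1,4\}$ give the value 1, although $z^*=0$.

The bound is valid if $R$ and $S$ are required to be disjoint, or if $\mathfrak F$ consists of matroid bases. In both cases $D_2$ dominates it. The dual player names $R$, and then names $S$ if the reply $x$ is outside $S$. If $x\in R\cap S$ in the matroid case, cocircuit elimination provides a member of $\mathfrak B$ inside $(R\cup S)\setminus\{x\}$, which is named instead.

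Two rounds also close the gap in the example of [17]. There $z^*=1$, and the pairs of cost below 1 are $\{e_1,e_3\}$, $\{e_2,e_4\}$ and $\{e_3,e_5\}$. Name a cut avoiding $e_3$. The reply has only one partner of cost below 1, and some cut avoids both of these edges. Thus $D_2=1$.

## 3. DUALITY FOR MATROID BASES

The *duality order* $\omega$ of a clutter is the least $k$ such that $D_k=z^*$ for all cost functions. Equivalently, it is the least number of rounds in which the dual player can win on every blocking graph.

Let $\mathfrak F$ consist of the bases of a matroid $M$ with rank function $\operatorname{rk}$ and rank $r\ge1$. Then $\mathfrak B$ consists of the cocircuits. Note that an element picked from a cocircuit disjoint from a set $I$ lies outside the closure of $I$. Let

$$\delta(M)=\max\{|T\setminus T'|:T,T'\in\mathfrak F\}.$$

For graphs, this is the distance between the maximally distant trees of Kishi and Kajitani [11].

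**THEOREM 3:** With $\delta=\delta(M)$, we have $\omega(M)\le\min\{r,\delta+2\}$. For every $\delta$, some matroid has $\omega(M)=\delta+2$. If $\delta\ge3$, then $\omega(M)>\log(\delta-2)$.

**PROOF:** Fix a blocking graph. If the dual player always names a cocircuit disjoint from the picks, then after $r$ rounds the picks form a base. Hence $\omega(M)\le r$.

For a stable independent set $I$, let $\mathfrak F_I$ consist of the bases that contain $I$ and avoid $N(I)$. Let $\delta_I$ be the largest distance between members of $\mathfrak F_I$, with $\delta_I=-1$ if there are none. We show that $\delta_I+2$ further rounds suffice. If $\delta_I=-1$, then $E\setminus N(I)$ does not span. So $N(I)$ contains a cocircuit, and one round suffices.

Otherwise let $M'=M/I\setminus N(I)$, with ground set $E'$. Its bases are the sets $T\setminus I$ with $T\in\mathfrak F_I$. By the matroid union theorem [16], there is $X\subseteq E'$ such that the largest union of two bases of $M'$ has size $|E'\setminus X|+2\operatorname{rk}_{M'}(X)$. Consequently, any two bases at maximum distance cover $E'\setminus X$ and have no common element in $X$.

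Put $J=\{x\in E':I+x\text{ is independent and }\delta_{I+x}=\delta_I\}$. Suppose $x,y\in J$ are adjacent. Since $x\in J$, some two bases at maximum distance both contain $x$, so $x\notin X$. Since $y\in J$, some two such bases both avoid $x$, so $x\in X$. This contradiction shows that $I\cup J$ is stable. Name a cocircuit disjoint from it. The reply $x$ either loses at once, or gives a stable independent set with $\delta_{I+x}<\delta_I$. Induction proves $\omega(M)\le\delta+2$.

For sharpness, take the uniform matroid of rank $\delta+2$ on $2\delta+2$ elements. A perfect matching is blocking. Cocircuits have $\delta+1$ elements and each pick forbids at most one element, so the primal player survives $\delta+1$ rounds.

For the lower bound, choose bases $T_0,\dots,T_\delta$ with $|T_0\setminus T_\delta|=\delta$, where $T_i$ arises from $T_{i-1}$ by replacing $a_i$ with $b_i$. Join $b_i$ to $a_{i+1}$ for $1\le i<\delta$. Join every element outside $(T_0\cup T_\delta)\setminus\{a_1,b_\delta\}$ to all other elements. A stable set has at most $(r-\delta)+(\delta-1)$ elements, so this graph is blocking.

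The primal player maintains an interval $[l,h]$, initially $[1,\delta-1]$, such that all picks lie in every $T_i$ with $l\le i\le h$. The next pick is taken from $T_c$, where $c=\lfloor(l+h)/2\rfloor$. It lies in all $T_i$ with $i\le c$ or in all $T_i$ with $i\ge c$. So an interval of length at least $\lfloor(h-l)/2\rfloor$ remains. Only $T_i$ contains both $b_i$ and $a_{i+1}$, and therefore the picks are stable while $h>l$. This lasts for at least $\lfloor\log(\delta-2)\rfloor$ rounds. □

Call a matroid a *cactus matroid* if all its cocircuits have at most two elements. Direct sums of circuits and coloops are examples. The next theorem gives a logarithmic upper bound for matroids close to these.

**THEOREM 4:** If $M\setminus A$ is a cactus matroid and $\operatorname{rk}(A)\le\rho$, then

$$\omega(M)\le(9\rho+4)^{\rho+1}(2+\log r).$$

**PROOF:** Let $K=E\setminus A$ and $\sigma=\operatorname{rk}(A)+\operatorname{rk}(K)-r$, so that $0\le\sigma\le\rho$. Define

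$$\tau_{-1}=1,\qquad\tau_\sigma=\rho+2\log r+(9\rho+4)\tau_{\sigma-1}.$$

Summing the geometric series shows that $\tau_\rho$ is at most the stated bound. We prove by induction on $\sigma$ that the dual player wins on any blocking graph $G$ within $\tau_\sigma$ rounds.

Let $R$ be a cocircuit of $M|K$. We claim that within $\tau_{\sigma-1}$ rounds the dual player can force either a win or a pick in $R$. We call this *demanding* $R$. If $E\setminus R$ does not span $M$, one round suffices. Otherwise $M\setminus R$ has rank $r$ and satisfies the hypothesis with $\sigma-1$ in place of $\sigma$. In particular $\sigma\ge1$. The dual player then follows a winning strategy for $M\setminus R$ on $G-R$, ignoring earlier picks. When the strategy calls for $R'$, the dual player names a cocircuit of $M$ inside $R\cup R'$. This proves the claim.

*Stage 1: obtaining a chain.* The dual player names cocircuits disjoint from $K$ and from the picks, until the picks form a set $I_0$ with $K\cup I_0$ spanning. This takes at most $\rho$ rounds. The cocircuits of $M|(K\cup I_0)$ are those of $M|K$ and the singletons in $I_0$. Call them *links*, and write them as $\{y,x\}$, allowing $y=x$. A *chain* of length $L\ge0$ with ends $x_0$ and $y_{L+1}$ is a sequence of links $\{y_i,x_i\}$, $1\le i\le L$, such that $x_iy_{i+1}\in E(G)$ for $0\le i\le L$.

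A subset of $K\cup I_0$ that meets all links spans $M$, so it is not stable. Hence the 2-SAT formula on $K\cup I_0$ with clauses $y\vee x$ for links and $\bar x\vee\bar y$ for edges is unsatisfiable. By the criterion of Aspvall, Plass and Tarjan [2], its implication graph has paths from $e$ to $\bar e$ and from $\bar e$ to $e$, for some element $e$.

The first path gives a chain with both ends equal to $e$. The second gives either the link $\{e\}$, or links $\{e,a\}$ and $\{b,e\}$ together with a chain with ends $a,b$. Demand these one or two links, omitting any that lies in $I_0$. Unless the game has ended, the picks now contain $e$, or both $a$ and $b$. In either case both ends of some chain have been picked.

*Stage 2: shortening the chain.* Take a shortest chain with both ends picked, and let $L$ be its length. Picking $y_i$ would leave a chain of length $i-1$, and picking $x_i$ would leave one of length $L-i$. So its links contain no picks and are cocircuits of $M|K$. Minimality also implies that $x_1,\dots,x_L$ are distinct, and likewise $y_1,\dots,y_L$. Thus each link of the chain meets at most two others. Moreover $L\le2r$, because the fundamental cocircuits of a base of $M|K$ cover all its nonloops.

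Suppose $L\ge9\rho+3$. At least $3\rho+1$ indices satisfy $L/3\le i\le2L/3+1$. Among their links, greedily choose $\rho+1$ disjoint ones, with union $R$. Every base of $M|K$ meets each of them, so $\operatorname{rk}(K\setminus R)\le\operatorname{rk}(K)-\rho-1$. Hence $\operatorname{rk}(E\setminus R)<r$, and the dual player can name a cocircuit inside $R$. Any reply leaves a chain of length at most $2L/3$. After at most $2\log r$ such rounds, we have $L\le9\rho+2$.

*Stage 3: finishing.* Demand all $L$ links. If $i\ge1$ is least such that $y_i$ has been picked, then $x_{i-1}$ has also been picked, and the dual player has won.

At most $9\rho+4$ demands were made, so at most $\tau_\sigma$ rounds were used. □

## 4. POLYNOMIALLY SOLVABLE CASES

Observe that $\delta(M)$ is the largest rank of a minor whose ground set can be partitioned into two bases. Define $\kappa(M)$ in the same way with three bases. In this section $M$ is given by an independence oracle.

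**LEMMA 5:** In polynomial time one can find a base $B$, an integer $k\le\kappa(M)$, and a set $Z$ with $|Z|=3k$ and $|Z\cap B|=k$, with the following property. Put $Q=E\setminus(B\cup Z)$. For each $i\in B\setminus Z$, a cocircuit $C_i$ is found such that $C_i\setminus Z$ is $\{i\}$ or $\{i,j(i)\}$, where $j(i)\in Q$.

**PROOF:** Fix a base $B$. We maintain $X\subseteq B$ and disjoint sets $Y_1,Y_2\subseteq E\setminus B$, all initially empty, such that $B_h=(B\setminus X)\cup Y_h$ is a base for $h=1,2$. Put $Z=X\cup Y_1\cup Y_2$ and $k=|X|$. The sets $X,Y_1,Y_2$ are bases of $(M/(B\setminus X))|Z$, so $k\le\kappa(M)$.

For $i\in B\setminus X$, let $C_i^h$ be the fundamental cocircuit of $i$ with respect to $B_h$. It lies in $\{i\}\cup Z\cup Q$. If there are distinct elements $j_1\in C_i^1\cap Q$ and $j_2\in C_i^2\cap Q$, add $i$ to $X$ and $j_h$ to $Y_h$. When no such step remains, for each $i$ one of the two cocircuits has at most one element in $Q$. Take it as $C_i$. □

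The following algorithm uses 2-SAT, which already handles the cactus case. Its enumeration of small generating sets is similar in spirit to that of [15].

**THEOREM 6:** If $M$ is representable over some field, then QBP on the bases of $M$ can be solved in time $m^{O(\kappa(M)+1)}$ for arbitrary costs. The representation need not be given.

**PROOF:** By binary search on the costs, as in [17], it suffices to find a base that is stable in a given graph $G$, whenever one exists. Represent the dual matroid by vectors $v_e$ spanning a space of dimension $m-r$. We seek a node cover $Y$ of $G$ whose vectors are independent, since then $E\setminus Y$ is stable and spanning. A candidate $Y$ can be tested with the oracle.

Apply Lemma 5, and put $q=3k$ and $U=\operatorname{span}\{v_z:z\in Z\}$. For $j\in Q$, let $K_j=\{j\}\cup\{i:j(i)=j\}$. These classes are disjoint. Each $C_i$ is a minimal dependent set of vectors. After rescaling, we may therefore assume that $v_e-v_j\in U$ for $e\in K_j$. Elements outside all classes have their vectors in $U$.

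Suppose $Y^*$ is the complement of a stable base, and let $Q'=\{j\in Q:K_j\cap Y^*\ne\emptyset\}$. The vectors of $Y^*$ form a basis, so $m-r\le|Q'|+q$. As $|Q|\le m-r$, this gives $|Q\setminus Q'|\le q$. Remove from $Y^*$ one element of each class that it meets. The remaining set $Y_0$ has $m-r-|Q'|\le q$ elements. The algorithm tries all $m^{O(q)}$ possibilities for $(Q',Y_0)$, and we analyze the correct one.

Form a 2-SAT formula in variables $y_e$, $e\in E$, expressing the following conditions:

- the support of $y$ contains $Y_0$ and is a node cover of $G$;
- the support lies in $Y_0\cup\bigcup_{j\in Q'}K_j$;
- the support has at most one element in each $K_j\setminus Y_0$.

The incidence vector $y^*$ of $Y^*$ is a solution. Let $p(y)$ be the determinant with columns $v_e$ for $e\in Y_0$, and

$$v_j+\sum_{e\in K_j\setminus Y_0}y_e(v_e-v_j)\qquad\text{for }j\in Q'.$$

Then $p(y^*)\ne0$, and the support of any solution with $p(y)\ne0$ has independent vectors. In the expansion of $p$ by columns, every term with more than $q$ columns in $U$ vanishes. Hence $\deg p\le q$.

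The algorithm computes any solution $y^0$. For each set $S$ of at most $q$ variables, it starts from $y^0$ and flips $S$. While some clause is violated, it flips a variable of that clause not yet flipped, abandoning $S$ if there is none. It tests the support of each solution so obtained.

To see that some test succeeds, let $\Delta$ be the set of variables on which $y^0$ and $y^*$ differ. Call $C\subseteq\Delta$ *closed* if flipping $C$ in $y^0$ gives a solution $y^C$. Suppose $S\subseteq C$ with $C$ closed. A violated clause contains a flipped variable, so it has at most one unflipped variable. As long as all flipped variables lie in $C$, that unflipped variable exists and belongs to $C$, since $y^C$ satisfies the clause. Thus, for $S\subseteq\Delta$, the procedure ends at the least closed set $\overline S$ containing $S$.

The degree bound gives coefficients $\alpha_S$, for $S\subseteq\Delta$ with $|S|\le q$, such that every closed $C$ satisfies

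$$p(y^C)=\sum_{S\subseteq C}\alpha_S=\sum_{C'\subseteq C}\beta_{C'},\qquad\text{where }\beta_{C'}=\sum_{S:\,\overline S=C'}\alpha_S.$$

Since $p(y^\Delta)\ne0$, some $\beta_{C'}$ is nonzero. Choose such a $C'$ minimal under inclusion. Then $p(y^{C'})=\beta_{C'}\ne0$, and $C'=\overline S$ for a set $S$ that the algorithm tries. □

## 5. THE QUADRATIC BOTTLENECK SPANNING TREE PROBLEM

Now let $M$ be the cycle matroid of a connected multigraph $H$. We write $\omega(H)$, $\delta(H)$ and $\kappa(H)$ for its parameters. Parallel edges are retained when taking minors. A *$p$-fold tree of size $s$* is obtained from a tree with $s$ edges by replacing each edge with $p$ parallel edges. For $p=2$ and $p=3$ we speak of *doubled* and *tripled* trees.

Geelen and Nelson [10] determined the unavoidable minors of matroids with two large disjoint bases, which gives a qualitative form of the next lemma for $p=2$. Our proof uses spanning trees with many leaves, in the manner of [12].

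**LEMMA 7:** Let $p\in\{2,3\}$. If the edges of a multigraph on $n\ge2$ nodes can be partitioned into $p$ spanning trees, then it has a $p$-fold tree of size at least $n/113$ as a minor.

**PROOF:** We may assume $n\ge3$. Let $\theta$ be the largest size of a $p$-fold tree minor. Let $T$ be a spanning tree with the maximum number $\ell$ of leaves.

Contract the nonleaves of $T$ to a center, and contract each leaf into the center independently with probability $1/2$. Each leaf has at least $p-1$ edges besides its tree edge. With probability at least $2^{-p}$, it survives and has at least $p$ edges to the center. Hence $\theta\ge\ell/8$.

At most $2\ell$ nodes of $T$ have degree different from two, and the others form at most $2\ell$ paths. Let $u_1,\dots,u_j$ be one of these paths. For $3\le i\le j-2$, the node $u_i$ has no neighbor in the multigraph other than $u_{i-1}$ and $u_{i+1}$. Indeed, an edge $u_iw$ to another node would close a cycle in $T$ through, say, $u_{i+1}$ and $u_{i+2}$. Exchange $u_{i+1}u_{i+2}$ for this edge. If $w=u_{i+2}$, one leaf is gained and none is lost. Otherwise two are gained and at most one is lost. Both outcomes contradict the choice of $T$.

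It follows that each of the $p$ given trees joins $u_i$ directly to $u_{i+1}$ for all but at most one index $2\le i\le j-2$. So at least $j-6$ of these pairs are joined by $p$ parallel edges. Collect these pairs over all the paths and contract the other edges of $T$. This gives $\theta\ge n-2\ell-12\ell\ge n-112\theta$. □

Every minor of $M$ is the cycle matroid of a connected minor of $H$. Therefore $\delta(H)<113s$ if $H$ has no doubled tree minor of size $s$, and $\kappa(H)<113s$ if it has no tripled tree minor of size $s$.

**LEMMA 8:** Suppose $H$ has no $K_{2,s}$ minor, where $s\ge3$, and let $\kappa=\kappa(H)$. Then $M\setminus A$ is a cactus matroid for some set $A$ of rank at most $3\kappa+\kappa(\kappa+1)s$.

**PROOF:** Apply Lemma 5. The spanning forest $B\setminus Z$ has $k+1$ components. Let $A$ consist of $Z$ and all edges of $Q$ that join different components. A cycle and a cut never share exactly one edge, so

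$$\text{every cycle of }H-Z\text{ through }i\in B\setminus Z\text{ contains }j(i).\tag{5}$$

Thus the fundamental cycles of $H-A$ with respect to this forest are edge-disjoint. Hence $M\setminus A$ is a direct sum of circuits and coloops.

Fix distinct components $H_1,H_2$ of the forest, and consider the edges of $Q$ between them. Call their ends in $H_1$ *terminals*, and let $S$ be the smallest subtree of $H_1$ containing all terminals. Each edge $i$ of $S$ splits the edges under consideration into two nonempty groups. One edge from each group, together with forest edges, forms a cycle through $i$. By (5), one of the groups must be $\{j(i)\}$.

Suppose a terminal $v$ has degree at least two in $S$. For every edge of $S$ at $v$, the group on the side of $v$ has at least two members. So each branch at $v$ contains just one terminal, which is a leaf. Thus all terminals except at most one are leaves of $S$. If there were more than $s$ terminals, contracting $H_2$ and the nonleaves of $S$ would produce $K_{2,s}$.

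Summing over ordered pairs of components, the edges of $A\setminus Z$ have at most $k(k+1)s$ distinct ends. The rank bound follows. □

Let $\mathcal G$ be a class of connected multigraphs that is closed under taking connected minors. Let $\omega_{\mathcal G}(n)$ be the largest duality order of a member with between 2 and $n$ nodes. Graphs are counted up to isomorphism.

**THEOREM 9:** The following hold, with constants depending on $\mathcal G$.

(a) If $\mathcal G$ contains only finitely many doubled trees, then $\omega_{\mathcal G}(n)=O(1)$.

(b) If $\mathcal G$ contains infinitely many doubled trees, but only finitely many tripled trees and finitely many graphs $K_{2,s}$, then $\omega_{\mathcal G}(n)=\Theta(\log n)$.

(c) In all other cases, $\omega_{\mathcal G}(n)=\Theta(n)$.

**PROOF:** In case (a), $\delta$ is bounded by Lemma 7, and Theorem 3 applies.

In case (b), $\kappa$ is bounded by Lemma 7, so Lemma 8 and Theorem 4 give the upper bound. For every $n$ the class contains a doubled tree on $n$ nodes. It has $\delta=n-1$, and Theorem 3 gives the lower bound.

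In case (c), Theorem 3 gives $\omega_{\mathcal G}(n)\le n-1$. Suppose first that $\mathcal G$ contains every $K_{2,s}$. This graph consists of $s$ two-edge paths between two hubs. Joining the two edges of each path defines a blocking graph. A cut either contains both edges of some path or meets all $s$ paths. In the first situation the primal player picks from that path, repeating the earlier pick there if there is one. In the second, the primal player picks from an untouched path. This avoids a loss for $s$ rounds, so $\omega(K_{2,s})=s+1=n-1$.

Otherwise $\mathcal G$ contains tripled trees of every size. Given a 3-CNF formula with $s$ clauses, take a tripled tree of size $s$. Label each triple of parallel edges with the literals of one clause. Let $G$ join edges with complementary labels. The minimal cuts are the triples, and $G$ is blocking exactly when the formula is unsatisfiable.

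A dual strategy that wins on $G$ in $k$ rounds gives a decision tree of depth at most $3k$ that finds a falsified clause under any assignment. Query the variables of the clause named. Stop if it is false, and otherwise pick a true literal. True literals never conflict, so this process stops within $k$ rounds. Such a decision tree yields a resolution refutation with no more clauses than the tree has nodes [14], hence fewer than $2^{3k+1}$.

Chvátal and Szemerédi [5] proved that, for some $\varepsilon>0$ and all large $v$, there are unsatisfiable 3-CNF formulas with $v$ variables and $6v$ clauses whose resolution refutations all have at least $(1+\varepsilon)^v$ clauses. For these formulas $k=\Omega(s)$. □

The boundary for polynomial solvability is different, since the graphs $K_{2,s}$ play no part in it.

**THEOREM 10:** If $\mathcal G$ contains only finitely many tripled trees, then QBST on $\mathcal G$ is solvable in polynomial time. Otherwise it is NP-hard, even with 0–1 costs.

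**PROOF:** The first statement follows from Lemma 7 and Theorem 6. For the second, a large tree contains a long path or a large star. So $\mathcal G$ contains all tripled paths or all tripled stars. Encode a 3-CNF formula on one of these as in the preceding proof, with cost 1 for complementary labels and cost 0 otherwise. Then $z^*=0$ if and only if the formula is satisfiable. This is essentially the reduction used for fan-stars in [6]. □

## 6. THE BLOCKER OF THE ASSOCIATED LBP

Assume that every feasible solution has at least two elements, and let $\mathfrak H=\{P[T]:T\in\mathfrak F\}$. A *$\mathfrak B$-tree* is a finite rooted tree in which the arcs leaving each internal node are labeled bijectively by the elements of some $R\in\mathfrak B$. Each leaf carries a pair of distinct elements that both label arcs on its path from the root. The set of these pairs is the *yield* of the tree. This gives a description of the kind sought by Burkard.

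**COROLLARY 11:** The blocker of $\mathfrak H$ consists of the inclusion-minimal yields of $\mathfrak B$-trees. Each member $C$ is the yield of a tree of height at most $\min\{d(G)+1,\omega(\mathfrak F)\}$, where $G=(E,C)$.

**PROOF:** Given $T\in\mathfrak F$, one can walk from the root to a leaf along arcs labeled by elements of $T$. Hence every yield meets every $P[T]$. Conversely, if $C$ meets every $P[T]$, then $G$ is blocking. By Theorem 1 and the definition of $\omega$, the dual player wins on $G$ within the stated number of rounds. The tree of this strategy has a yield contained in $C$, and equal to $C$ when $C$ is minimal. □

## 7. CONCLUSION

QBP has an exact dual in terms of the original blocker. The number of rounds needed over all clutters is determined exactly by the depth of the cost function. For spanning trees in minor-closed classes of connected multigraphs, excluded minors determine both the growth of the number of rounds and the complexity of the problem. We leave open whether the dependence on $\rho$ in Theorem 4 can be made polynomial, and whether Theorem 9 has analogues for paths and matchings.
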